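# A Short Proof of the Search Guarantee for Shared Hash Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hashing scheme mp-LSH-CAT of Pronobis et al. serves several dissimilarity measures with one set of sign bits and stored norms. Its main guarantee is that logarithmically many bits suffice for approximate maximum inner product search. We give a short, self-contained proof. By concavity of the sine, the mean code distance lies between two increasing functions of the true dissimilarity, whatever the norm of the sample. The guarantee then follows from Hoeffding's inequality. The proof lowers the constant in the code length from 48 to 8, and determines, up to the boundary, the parameters for which a guarantee is possible. We also recover the approximation theorems for mixed dissimilarities in one calculation.

## I. Introduction

A large data collection is often indexed before its users have decided how to compare its items. Locality sensitive hashing (LSH) [1] supports approximate nearest neighbor search (ANNS), but its codes are usually tied to one dissimilarity. Pronobis et al. [2] addressed this with multiple purpose LSH. Their recommended variant, *mp-LSH with code augmentation and transformation* (mp-LSH-CAT), stores the signs of random projections together with norms. Their main result [2, Theorem 4] shows that it solves approximate maximum inner product search (MIPS). All our comparisons and numbering refer to the arXiv version of [2].

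The difficulty is that the mean code distance is not a function of the inner product alone: it also depends on the norm of the sample. The proof in [2], the only one we know, treats this dependence as an approximation error. It uses a four-part lemma, five cases to order two thresholds, and six further cases to compare the mean with them. It then applies two multiplicative Chernoff bounds with sample-dependent deviations.

In this paper, we remove the norm at the outset. For $0\le r\le1$ and $0\le\varphi\le\pi/2$, concavity of the sine gives

$$
\tfrac{2}{\pi}\,r\varphi\;\le\; r\sin\varphi\;\le\;\sin(r\varphi). \tag{1}
$$

For a unit query, this says that, among samples with a given inner product, the mean code distance is extreme for the shortest sample and for the longest. Both extremes increase with the dissimilarity, so near and far samples are separated by monotonicity alone. We obtain:

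1. A search guarantee whose proof needs no error estimates and no case analysis beyond a symmetry (Theorem 1).
2. Theorem 4 of [2] with one sixth of the bits, by checking that its thresholds are admissible (Corollary 1).
3. Two-point examples showing that the range of parameters is optimal up to its boundary (Section IV).

The entire proof of the main theorem is in Appendices A–C. Theorem 2, on mixed dissimilarities, is a supplement and is not used there.

Several ingredients come from earlier work. The formula for the mean, the direction and maximal size of its bias, and the use of a midpoint threshold with a union bound all appear in [2]. Applying Hoeffding's inequality to sign codes is standard; see [3, Proposition 2.2]. The left half of (1) is Jordan's inequality. The function produced by the right half is the mean code distance of simple-LSH, due to Neyshabur and Srebro [4]. Our contribution is to bound the mean of mp-LSH-CAT by this function, which replaces the error analysis. Norm-ranging LSH [5] also combines norms with sign bits, but ranks samples by a different score.

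## II. Background

We recall the search problem and the two classical facts that we need, with their short proofs.

Let $\mathcal X\subset\mathbb R^L$ be a pool of $N$ samples, $q$ a query, and $\mathcal L$ a dissimilarity. The pool and the query are fixed, and probabilities refer to the draw of the hash functions. Norms are Euclidean unless marked otherwise, and logarithms are natural.

**Definition 1** ($c$-ANNS). Let $S_0>0$ and $c>1$, and suppose that some $x^*\in\mathcal X$ has $\mathcal L(q,x^*)\le S_0$. A search *succeeds at $c$-ANNS* if it returns an $x\in\mathcal X$ with $\mathcal L(q,x)\le cS_0$.

**Proposition 1** (sign-LSH) [6], [7]. *Let $h(x)=\operatorname{sign}(a^\top x)\in\{-1,1\}$, where $a$ is a standard Gaussian vector. For nonzero vectors $q,x$ at angle $\theta$,*

$$\mathbb E\,h(q)h(x)=1-2\theta/\pi .$$

(Proof) The projection of $a$ to a plane containing $q$ and $x$ has a uniform direction. The signs differ on two arcs of length $\theta$, hence with probability $\theta/\pi$. ∎

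**Proposition 2** (Hoeffding) [8]. *Let $\bar Z$ be the average of $T$ independent copies of a variable $Z\in[-1,1]$ with mean $\mu$. For $\delta>0$, each of the events $\bar Z\ge\mu+\delta$ and $\bar Z\le\mu-\delta$ has probability at most $\exp(-T\delta^2/2)$.*

(Proof) The function $K(\tau)=\log\mathbb E\exp(\tau(Z-\mu))$ has $K(0)=K'(0)=0$. Its second derivative is the variance of a distribution on $[-1,1]$, so $K(\tau)\le\tau^2/2$. Apply Markov's inequality to $\exp(\pm\delta T(\bar Z-\mu))$. ∎

## III. Proposed Analysis and Theory

We describe the code distance, state the guarantee for MIPS, and then turn to mixed dissimilarities.

### A. Problem Setting

Assume that $\|q\|\le1$ and that $\|x\|\le1$ for all samples. The inner product dissimilarity is

$$\mathcal L_{\rm ip}(q,x)=1-q^\top x\in[0,2].$$

As in the proof in [2], the coordinates form a single feature group. Several groups are treated in Sections III-C and IV-B. We do not require $\|q\|=1$, so $q$ may also be a weighted average of several queries.

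Let $h_1,\dots,h_T$ be independent sign-LSH functions. For MIPS, mp-LSH-CAT returns a sample minimizing

$$
\mathcal D_{\rm CAT}(q,x)=\|q\|\sum_{t=1}^T\big|\,h_t(q)-\|x\|\,h_t(x)\,\big|.
$$

As in [2, Theorem 4], the question is whether this sample is a correct answer. The data structure used to find it plays no role.

Define

$$s_t(q,x)=\|q\|\,\|x\|\,h_t(q)h_t(x)\in[-1,1].$$

Since $\|x\|\le1$, the absolute value above equals $1-\|x\|h_t(q)h_t(x)$. The scheme therefore minimizes

$$
d_T(q,x):=\frac{\mathcal D_{\rm CAT}(q,x)}{T}+1-\|q\|=1-\frac1T\sum_{t=1}^T s_t(q,x). \tag{2}
$$

We write $d(q,x)=\mathbb E\,d_T(q,x)$.

### B. Guarantee for Maximum Inner Product Search

Consider the increasing function

$$\psi(S)=\tfrac2\pi\arccos(1-S),\qquad 0\le S\le2 .$$

Inequality (1) shows that $d$ always lies between $\mathcal L_{\rm ip}$ and $\psi(\mathcal L_{\rm ip})$ (Lemma 1 in Appendix A). This leads to the following guarantee.

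**Theorem 1.** *Let $0<S_0<cS_0\le2$, and let $t_1,t_2$ be any numbers with*

$$
\max\{S_0,\psi(S_0)\}\le t_1<t_2\le\min\{cS_0,\psi(cS_0)\}. \tag{3}
$$

*Then mp-LSH-CAT fails at $c$-ANNS for $\mathcal L_{\rm ip}$ with probability at most*

$$N\exp\!\big(-T(t_2-t_1)^2/8\big).$$

(See Appendix B for the proof.)

Pronobis et al. use a particular pair of thresholds. Put

$$
\mathcal E=\max_{0\le z\le1}\big(z-\tfrac2\pi\arcsin z\big)=0.21051\ldots,\qquad \kappa=1-\tfrac2\pi .
$$

The constant $\mathcal E$ is the one used in their proof, and is rounded to $0.2105$ in their statement. Their thresholds [2, Appendix E] are

$$
t_1=\begin{cases}S_0+\mathcal E,& S_0\le1-\mathcal E/\kappa,\\ 1-\frac2\pi(1-S_0),&1-\mathcal E/\kappa<S_0<1,\\ S_0,&S_0\ge1,\end{cases}
\qquad
t_2=\begin{cases}cS_0,& cS_0\le1,\\ 1+\frac2\pi(cS_0-1),&1<cS_0<1+\mathcal E/\kappa,\\ cS_0-\mathcal E,&cS_0\ge1+\mathcal E/\kappa.\end{cases} \tag{4}
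$$

**Corollary 1** (Theorem 4 of [2], strengthened). *Let $S_0>0$, $S_0+\mathcal E<cS_0<2$, and $0<\varepsilon<1$. The thresholds (4) satisfy (3), and in particular $t_2>t_1$. If*

$$T\ge\frac{8}{(t_2-t_1)^2}\log\frac N\varepsilon,$$

*then mp-LSH-CAT succeeds at $c$-ANNS for $\mathcal L_{\rm ip}$ with probability at least $1-\varepsilon$.*

(See Appendix C for the proof.)

The original statement has $48$ in place of $8$, and success probability larger than $1-\varepsilon-(\varepsilon/N)^{3/2}$. At that code length, Theorem 1 gives success probability at least $1-\varepsilon^6/N^5$.

### C. Guarantee for the Multiple Purpose Dissimilarity

In the general setting of [2], vectors are split into groups, $x=(x_1;\dots;x_G)$, and there are queries $q^{(1)},\dots,q^{(W)}$ of norm at most one. Nonnegative weights $\gamma_g^{(w)},\eta_g^{(w)},\lambda_g^{(w)}$ with total sum one define

$$
\mathcal L_{\rm mp}=\sum_{w,g}\Big\{\gamma_g^{(w)}\|q_g^{(w)}-x_g\|^2+2\eta_g^{(w)}\big(1-\hat q_g^{(w)\top}\hat x_g\big)+2\lambda_g^{(w)}\big(1-q_g^{(w)\top}x_g\big)\Big\}.
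$$

Here $\hat y=y/\|y\|$. Terms of weight zero are omitted, and the vectors in the remaining cosine terms are assumed nonzero. Set

$$
v_g=\sum_w(\gamma_g^{(w)}+\lambda_g^{(w)})q_g^{(w)},\qquad u_g=\sum_w\eta_g^{(w)}\hat q_g^{(w)},\qquad \bar\gamma_g=\sum_w\gamma_g^{(w)}.
$$

Each group has its own independent hash functions, whose group index we suppress. The code distance is

$$
\mathcal D_{\rm CAT}=\sum_{g,t}\Big\{\|v_g\|\,\big|h_t(v_g)-\|x_g\|h_t(x_g)\big|+\|u_g\|\,\big|h_t(u_g)-h_t(x_g)\big|+\tfrac12\bar\gamma_g\|x_g\|^2\Big\}.
$$

**Theorem 2.** *There is a constant $C$, independent of $x$, such that almost surely*

$$
\Big|\lim_{T\to\infty}\frac{\mathcal D_{\rm CAT}}T-\frac12\mathcal L_{\rm mp}-C\Big|\le\mathcal E\,\big(\|\gamma\|_1+\|\eta\|_1+\|\lambda\|_1\big)=\mathcal E .
$$

*If $\Delta=(c-1)S_0/2-2\mathcal E>0$, then mp-LSH-CAT fails at $c$-ANNS for $\mathcal L_{\rm mp}$ with probability at most $N\exp(-T\Delta^2/8)$.*

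(See Appendix D for the proof.)

The first assertion contains Theorems 2 and 3 and Corollary 1 of [2]. The second gives a search guarantee for arbitrary weights, under a wider gap than that of our Corollary 1.

### D. Memory Requirement

With one group, a sample is stored as $T$ bits and one norm. Corollary 1 divides the sufficient value of $T$ by six. Choosing the extreme thresholds in (3) can save more. For $S_0=0.05$ and $cS_0=0.3$, the bound in [2] asks for about $30{,}800\log(N/\varepsilon)$ bits, while Theorem 1 asks for about $836\log(N/\varepsilon)$.

## IV. Examples

Two pools of size two show the limits of the guarantee. In each, a far sample has a smaller mean code distance than a near one. By the law of large numbers, the failure probability then tends to one as $T\to\infty$.

### A. Sharpness of the Parameter Range

Let $q\in\mathbb R^2$ be a unit vector and let $S\in[0,2]$. By (5) below, the sample $(1-S)q$ has $\mathcal L_{\rm ip}=d=S$. A unit sample with $\mathcal L_{\rm ip}=S$ has $d=\psi(S)$. Thus both bounds on the mean are attained.

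Suppose that $cS_0<2$ and

$$\max\{S_0,\psi(S_0)\}>\min\{cS_0,\psi(cS_0)\}.$$

Choose $x^*$ with dissimilarity $S_0$ and the larger possible mean. Choose $x'$ with dissimilarity slightly above $cS_0$ and the smaller possible mean. By continuity, $d(q,x')<d(q,x^*)$. So, apart from the case of equality, Theorem 1 covers all parameters for which long codes guarantee success.

The maximum defining $\mathcal E$ is attained at $z^*=\sqrt{1-4/\pi^2}$. For $S_0=1-z^*$ we have $\psi(S_0)=S_0+\mathcal E$, and the example applies whenever $cS_0<S_0+\mathcal E$. Hence $\mathcal E$ cannot be lowered in Corollary 1. In particular, the decimal $0.2105$ in [2] has to be read as $\mathcal E$.

### B. Several Feature Groups

The reduction to one group is described in [2] as losing no generality. For $\mathcal L_{\rm ip}(q,x)$, however, the conclusion can fail with two groups.

Take $G=2$, $W=1$ and $\lambda_1=\lambda_2=1/2$. Let all blocks $q_g,x_g\in\mathbb R^2$ have norm $1/\sqrt2$, and let $\theta_g$ be the angle between $q_g$ and $x_g$. Then

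$$
\mathcal L_{\rm ip}=1-\frac{\cos\theta_1+\cos\theta_2}2,\qquad \frac{\mathbb E\,\mathcal D_{\rm CAT}}T=\text{const.}+\frac{\theta_1+\theta_2}{2\pi}.
$$

The angles $(\pi/3,\pi/3)$ give $\mathcal L_{\rm ip}=0.5$. The angles $(0,\,0.65\pi)$ give $\mathcal L_{\rm ip}>0.726$ and a smaller mean code distance. The search therefore fails for $S_0=0.5$ and $cS_0=0.72>S_0+\mathcal E$.

## V. Conclusion

The mean code distance of mp-LSH-CAT lies between the inner product dissimilarity and the mean code distance of simple-LSH. This consequence of the concavity of the sine reduces the guarantee of Pronobis et al. to monotonicity and one concentration bound. Both extremes are attained, so the argument also shows where the guarantee ends. We have not determined the corresponding sharp range for mixed weights, where Theorem 2 gives only a sufficient condition.

## Appendix A. Lemma: Range of the Mean Code Distance

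**Lemma 1.** *Let $S=\mathcal L_{\rm ip}(q,x)$. Then*

$$\min\{S,\psi(S)\}\le d(q,x)\le\max\{S,\psi(S)\}.$$

*Proof.* Put $r=\|q\|\|x\|\le1$ and $\varphi=\frac\pi2-\theta\in[-\frac\pi2,\frac\pi2]$, where $\theta$ is the angle between $q$ and $x$ (arbitrary if $r=0$). By (2) and Proposition 1,

$$
1-S=r\sin\varphi,\qquad 1-d=\mathbb E\,s_t=\tfrac2\pi r\varphi,\qquad 1-\psi(S)=\tfrac2\pi\arcsin(r\sin\varphi). \tag{5}
$$

All three are odd in $\varphi$, so we may assume $\varphi\ge0$. The sine lies above its chords over $[0,\frac\pi2]$ and over $[0,\varphi]$, which is (1). The left half of (1) gives $1-d\le1-S$. Applying $\frac2\pi\arcsin$ to the right half gives $1-\psi(S)\le1-d$. ∎

## Appendix B. Proof of Theorem 1

Fix $x^*\in\mathcal X$ with $\mathcal L_{\rm ip}(q,x^*)\le S_0$, and call a sample $x$ *far* if $\mathcal L_{\rm ip}(q,x)\ge cS_0$. Since $\psi$ is increasing, Lemma 1 and (3) give

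$$d(q,x^*)\le t_1,\qquad d(q,x)\ge t_2\quad\text{for every far }x.$$

By (2) and Proposition 2 with $\delta=(t_2-t_1)/2$, each of the inequalities

$$d_T(q,x^*)<\frac{t_1+t_2}2,\qquad d_T(q,x)>\frac{t_1+t_2}2\quad(x\text{ far})$$

fails with probability at most $\exp(-T(t_2-t_1)^2/8)$. There are at most $N$ of them. When all hold, no far sample minimizes $d_T$. In fact, every sample with $d_T\le(t_1+t_2)/2$ is then a correct answer, and $x^*$ is one of these. ∎

## Appendix C. Proof of Corollary 1

Let $e(z)$ be $\kappa z$ clipped to the interval $[0,\mathcal E]$, and put $z_1=1-S_0$ and $z_2=cS_0-1$. Then (4) reads

$$t_1=S_0+e(z_1),\qquad t_2=cS_0-e(z_2).$$

For $z\in[-1,1]$ we have

$$z-\tfrac2\pi\arcsin z\le e(z).$$

Indeed, for $z\le0$ the left side is nonpositive by (1) with $r=1$. For $z\ge0$ it is at most $\mathcal E$ by definition, and at most $\kappa z$ because $\arcsin z\ge z$. At $z_1$ the left side equals $\psi(S_0)-S_0$, and at $z_2$ it equals $cS_0-\psi(cS_0)$. Together with $e\ge0$, this gives the outer inequalities of (3).

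The sum $e(z_1)+e(z_2)$ is at most $\kappa(z_1+z_2)$ if both arguments are positive, and at most $\mathcal E$ otherwise. Both bounds are smaller than $z_1+z_2=cS_0-S_0$, so $t_1<t_2$. Theorem 1 now bounds the failure probability by $N\exp(-\log(N/\varepsilon))=\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

Put

$$
z=\sum_g\big(v_g^\top x_g+u_g^\top\hat x_g\big),\qquad Z_t=\sum_g\big(s_t(v_g,x_g)+s_t(u_g,\hat x_g)\big).
$$

Expand the squares in $\mathcal L_{\rm mp}$, and remove the absolute values in $\mathcal D_{\rm CAT}$ as in (2). The terms $\frac12\bar\gamma_g\|x_g\|^2$ cancel, leaving

$$
\frac{\mathcal D_{\rm CAT}}T-\frac12\mathcal L_{\rm mp}-C=z-\frac1T\sum_{t=1}^TZ_t, \tag{6}
$$

where

$$C=\sum_g\big(\|v_g\|+\|u_g\|\big)-\sum_{w,g}\big(\tfrac12\gamma_g^{(w)}\|q_g^{(w)}\|^2+\eta_g^{(w)}+\lambda_g^{(w)}\big).$$

By the triangle inequality,

$$R:=\sum_g\big(\|v_g\|\|x_g\|+\|u_g\|\big)\le\|\gamma\|_1+\|\eta\|_1+\|\lambda\|_1=1.$$

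The $Z_t$ are independent and identically distributed, with $|Z_t|\le R$. We have $|\sin\varphi-\frac2\pi\varphi|\le\mathcal E$ on $[-\frac\pi2,\frac\pi2]$, so applying (5) to each inner product gives $|z-\mathbb EZ_t|\le\mathcal ER$. The first assertion follows from (6) and the strong law of large numbers.

For the second, the mean of $\mathcal D_{\rm CAT}/T-C$ is at most $t_1=S_0/2+\mathcal E$ when $\mathcal L_{\rm mp}\le S_0$. It is at least $t_2=cS_0/2-\mathcal E$ when $\mathcal L_{\rm mp}\ge cS_0$. Since $|Z_t|\le1$, the concentration step of Appendix B applies with $t_2-t_1=\Delta$. ∎

## References

[1] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," in *Proc. STOC*, 1998, pp. 604–613.

[2] W. Pronobis, D. Panknin, J. Kirschnick, V. Srinivasan, W. Samek, V. Markl, M. Kaul, K.-R. Müller, and S. Nakajima, "Sharing hash codes for multiple purposes," arXiv:1609.03219. Journal version: *Japanese Journal of Statistics and Data Science*, vol. 1, no. 1, pp. 215–246, 2018.

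[3] X. Yi, C. Caramanis, and E. Price, "Binary embedding: Fundamental limits and fast algorithm," arXiv:1502.05746, 2015.

[4] B. Neyshabur and N. Srebro, "On symmetric and asymmetric LSHs for inner product search," in *Proc. ICML*, 2015; arXiv:1410.5518.

[5] X. Yan, J. Li, X. Dai, H. Chen, and J. Cheng, "Norm-ranging LSH for maximum inner product search," arXiv:1809.08782, 2018.

[6] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, vol. 42, no. 6, pp. 1115–1145, 1995.

[7] M. S. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002, pp. 380–388.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
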